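# SIGNATURES OF INITIAL TRANSPORTATION BASES: NP-COMPLETENESS FOR FOUR OR MORE ROWS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $C=\{c_{ij}\}$ be the real $m\times n$ cost matrix of a transportation problem. A *basis* is a set of nodes $(i,j)$ forming a spanning tree on the rows and columns. It is *optimal* if all its reduced costs are nonnegative. The matrix has *property A* if, for every optimal basis, all reduced costs outside the basis are positive.

Grabowski and Szwarc [6] proved that a matrix with property A has exactly $\binom{m+n-2}{m-1}$ optimal bases. Their dual method starts from an optimal basis containing a whole line of the matrix. For column $j$ this *initial basis* $B_j$ consists of column $j$ and, in each other column $k$, the node $(i,k)$ for which

$$c_{ij}-c_{ik}\quad\text{is greatest.}\tag{1}$$

Let $v_j(i)$ be the number of nodes of $B_j$ in row $i$ outside column $j$. We call $v_j$ the *signature* of $B_j$. An optimal basis is determined by its row counts [3], so $v_1,\dots,v_n$ locate the initial bases among all optimal bases. We ask which systems $v_1,\dots,v_n$ can occur.

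The optimal bases triangulate the product of simplices $\Delta_{m-1}\times\Delta_{n-1}$. Initial bases and signatures are defined for every triangulation of this polytope, whether or not it comes from a matrix. For fixed $m$ there are thus two decision problems, both with input $v_1,\dots,v_n$.

a) *The matrix problem.* Are these the signatures of a matrix with property A?

b) *The triangulation problem.* Are these the signatures of a triangulation?

Problem b) asks equivalently whether $n$ given unit simplices in $n\Delta_{m-1}$ extend to a fine mixed subdivision [8].

Ardila and Billey [1] found a necessary condition, called being *spread out*, which can be tested in polynomial time for fixed $m$. They proved that it settles b) for $m=3$ and conjectured that it does so for all $m$. Ardila and Ceballos [2] proved the conjecture for $n=3$, and showed that the condition does not settle a) for $m=3$. Santos [9] gave restrictions on a minimal counterexample.

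We prove that **both problems are NP-complete for every fixed $m\ge4$, even on spread-out systems** (theorem 9). Thus the condition of [1] is insufficient for $m\ge4$, and it cannot be repaired by further conditions whose violations have short certificates, unless NP = coNP. Together with [1], this determines the complexity of b) for every fixed $m$. Problem a) for $m=3$ is not settled here.

Sections 2 and 3 collect the properties of initial bases that we use. Section 4 constructs a block of fifteen columns which can be appended to any four-row system and imposes one condition on the old columns (theorems 3 and 4). Section 5 gives an example. In section 6 a problem on linear orders is shown to be NP-hard, and in section 7 it is encoded by repeated use of the block. Section 8 draws the conclusions.

The orders used in section 3 are the systems of permutations of [2], and procedure 1 is the operation of [9, Lemma 3.3]. The block was suggested by an analogy with Frank's conjecture on independent branchings, which Huck [7] disproved. No result of [7] is used.

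**2. Notation and definitions.** We write $e_i$ for a unit vector and $|v|$ for the sum of the coordinates of $v$. A *system* of size $n$ is a list of $n$ nonnegative integer vectors $v_j\in\mathbb Z^m$ with $|v_j|=n-1$. Its indices are called *columns*.

The *corner* $\kappa(X)$ of a nonempty set $X$ of columns is the coordinatewise minimum of their vectors. The system is *spread out* if

$$|\kappa(X)|\le n-|X|\quad\text{for all nonempty }X.\tag{2}$$

A set giving equality is *tight*.

Identify the nodes with the vertices of $\Delta_{m-1}\times\Delta_{n-1}$. Triangulations use no other vertices. We need three standard facts.

(F1) The full-dimensional simplices are the bases. They have equal volumes, and every triangulation has $\binom{m+n-2}{m-1}$ of them. The optimal bases of a matrix with property A form a triangulation [4, §6.2].

(F2) For each $j$, exactly one basis $B_j$ of a triangulation contains the whole column $j$. It has one node in each other column ([8]; [1, Proposition 8.2]).

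(F3) Given a triangulation and rows $i\ne i'$, there is a linear order of the columns with the following property. For $k\ne l$, the nodes $(i,k)$ and $(i',l)$ lie in a common basis exactly when $k$ precedes $l$ [4, Proposition 6.2.3].

Call a matrix *strict* if the maximum in (1) is attained only once for all $j\ne k$. Rule (1) then defines its signatures. A small generic perturbation preserves them and produces property A [6, Theorem 1]. It will therefore suffice to construct strict matrices.

**3. Labellings and their properties.** A *labelling* assigns to each column $j$ a partition $L_1(j),\dots,L_m(j)$ of the other columns, with empty parts allowed, subject to one condition. For any $i\ne i'$ there is a linear order of the columns in which, for every $j$, the set $L_i(j)$ precedes $j$ and $L_{i'}(j)$ follows $j$.

We fix such an order for $(i,i')=(1,2)$ and denote it by $\prec$. The *signatures* of the labelling are given by $v_j(i)=|L_i(j)|$. If $k\in L_i(j)$, we say that $j$ *gives label* $i$ to $k$ and write $k<_i j$. A labelling restricts to a labelling on any set of columns.

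THEOREM 1. *Every triangulation has a labelling with the same signatures. In every labelling,*

$$k<_i j\quad\text{implies}\quad L_i(k)\subsetneq L_i(j).\tag{3}$$

Proof. Put $L_i(j)=\{k\ne j:(i,k)\in B_j\}$ and apply (F3). For (3), suppose $l<_i k<_i j$. For every $i'\ne i$, column $l$ precedes $j$ in the order belonging to $(i,i')$. Hence $l\ne j$ and $l\notin L_{i'}(j)$, so $l\in L_i(j)$. The inclusion is strict because $k\notin L_i(k)$. ∎

THEOREM 2. *In a labelling, let $X$ be a nonempty set of columns and $\kappa=\kappa(X)$. Then*

$$|L_i(j)\setminus X|\ge\kappa(i)\quad\text{for all }j\in X\text{ and all }i.\tag{4}$$

*In particular (2) holds. If $X$ is tight, then for $j,k\in X$:*

*a) equality holds in (4), so the restriction to $X$ has signatures $v_j-\kappa$;*

*b) $k<_i j$ implies $L_i(k)\setminus X=L_i(j)\setminus X$;*

*c) every $l\in L_i(j)\setminus X$ has $v_l(i)<\kappa(i)$.*

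Proof. Choose $j_0\in X\cap(L_i(j)\cup\{j\})$ with $v_{j_0}(i)$ least. By (3), $L_i(j_0)\subseteq L_i(j)\setminus X$. This gives (4), and summing over $i$ gives (2).

For tight $X$ all these inequalities are equalities. This proves a), and b) follows from (3). Moreover $L_i(j)\setminus X=L_i(j_0)$ and $v_{j_0}(i)=\kappa(i)$, so (3) gives c). ∎

Note that this proof uses only the partitions and property (3).

**4. Block $G$ and its properties.** Until section 8 we take $m=4$. The block $G$ has fifteen columns, in five groups $P,Q,R,S,T$ named by the corresponding small letters. To each column $j$ belong the vectors $g_j$ and $h_j$ below.

| $j$ | $g_j$ | $h_j$ | labels of $P,Q,R,S,T,*$ |
|---|---|---|---|
| $p_1$ | (5,0,5,5) | (−3,−200,−50,1) | `.44 33 11 44 311433 1` |
| $p_2$ | (6,0,5,4) | (0,−200,−50,0) | `1.4 33 11 44 311433 1` |
| $p_3$ | (7,0,5,3) | (1,−200,−50,−1) | `11. 33 11 44 311433 1` |
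| $q_1$ | (7,3,0,5) | (0,−198,−150,−3) | `122 .2 11 44 111444 1` |
| $q_2$ | (7,2,0,6) | (0,−199,−150,−1) | `122 4. 11 44 111444 1` |
| $r_1$ | (0,5,1,9) | (−201,−200,−177,−4) | `222 42 .2 44 444444 3` |
| $r_2$ | (0,4,2,9) | (−192,−200,−165,−3) | `222 42 3. 44 444444 3` |
| $s_1$ | (1,6,8,0) | (9,0,35,−1) | `222 22 31 .2 333333 3` |
| $s_2$ | (2,5,8,0) | (22,0,47,11) | `222 22 31 1. 333333 3` |
| $t_1$ | (2,7,1,5) | (0,0,−52,10) | `222 22 12 42 .44443 1` |
| $t_2$ | (2,7,2,4) | (0,0,−46,9) | `222 22 12 42 3.4443 1` |
| $t_3$ | (2,7,3,3) | (0,0,−45,8) | `222 22 12 42 33.443 1` |
| $t_4$ | (5,7,2,1) | (5,0,−48,0) | `222 22 12 42 111.33 1` |
| $t_5$ | (6,7,1,1) | (6,0,−52,0) | `222 22 12 42 1111.3 1` |
| $t_6$ | (7,7,0,1) | (7,0,−63,0) | `222 22 12 42 11111. 1` |

In line $j$, the digit belonging to column $k$ is the position of the unique greatest coordinate of $h_j-h_k$. The last digit is 1 if $h_j(1)>h_j(3)$ and 3 if $h_j(1)<h_j(3)$. The digit $i$ occurs $g_j(i)$ times in line $j$. These statements are checked by subtraction and counting.

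We use two ways of enlarging a system $V$ of size $N$.

PROCEDURE 1. Add $e_3$ to every old vector. Append one column, called a *probe*, with a given nonnegative integer vector of sum $N$ and third coordinate 0.

PROCEDURE 2. Choose a nonnegative integer vector $\beta$ with $|\beta|=N-1$ and $\beta(4)=0$. Add $15e_4$ to every old vector. Append the columns $j\in G$ with vectors $\beta+g_j$.

The *mirrored* procedure 2 interchanges the first two coordinates of every $g_j$ and $h_j$. Theorems 3–5 hold for it with rows 1 and 2 interchanged.

In a labelling of an enlarged system, (2) forces the old columns to form a tight set with corner $e_3$ or $15e_4$. The restriction to them is therefore a labelling of $V$.

THEOREM 3. *Take any labelling of a system produced by procedure 2, and let $K$ be the set of old columns.*

*a) For each $j\in G$, the numbers $|L_i(j)\cap K|$ form a vector $\beta+e_{\mu(j)}$ with $\mu(j)\in\{1,2,3\}$.*

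*b) There are $q,r\in G$ with $\mu(q)=1$, $\mu(r)=3$ and $L_2(q)\cap K=L_2(r)\cap K$.*

Proof. By (4), these numbers are at least $\beta(i)$, and their sum is $|\beta|+1$. Old columns have fourth coordinate at least 15, so by (3) they do not receive label 4 from $G$. This proves a).

For $j\in G$, delete $K$ from the sets $L_i(j)$ and put a new symbol $*$ into $L_{\mu(j)}(j)$. We obtain partitions of $(G\cup\{*\})\setminus\{j\}$ with sizes $g_j$. The symbol $*$ gives no labels and never receives label 4. Property (3) persists for $j,k\in G$, since $k<_i j$ and $\mu(k)=i$ imply $\mu(j)=i$.

Thus theorem 2 applies to subsets of $G$ with $n=16$, part c) being void for $*$. The five groups are tight, with corners

$$P:(5,0,5,3),\quad Q:(7,2,0,5),\quad R:(0,4,1,9),\quad S:(1,5,8,0),\quad T:(2,7,0,1).$$

Subtracting the corners and using (3) inside each group gives

$$\begin{gathered}
p_1<_1p_2<_1p_3,\qquad p_3<_4p_2<_4p_1,\\
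q_2<_2q_1,\quad q_1<_4q_2,\qquad r_2<_2r_1,\quad r_1<_3r_2,\qquad s_2<_2s_1,\quad s_1<_1s_2,\\
t_1,t_2,t_3<_1t_4<_1t_5<_1t_6,\qquad t_6<_3t_5<_3t_4,\qquad t_3<_4t_2<_4t_1.
\end{gathered}\tag{5}$$

For the last chain, note that $t_6$ is the only member of $T$ with third coordinate 0. It therefore receives label 3 from all the others, which determines their labels 4.

In each of $P,Q,R,S$, the members form chains for two labels, and a third coordinate of the corner is 0. By theorem 2 b), all members give the same labels outside their group. Step 1 shows this for $T$ as well. We write $L_i(P)$, and so on, for these common outside sets.

We now use theorem 2 c), (3) and (5) repeatedly. To say that a label *brings* further elements means that they receive the same label by (3).

*Step 1: labels given by $T$.* The outside set with label 1 is common to all members. Each member gives label 4 to exactly one outside element, which is $s_1$ or $s_2$. There are two cases:

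I. $s_1$ has label 1 and $s_2$ has label 4;

II. $s_1$ has label 4 and $s_2$ has label 2.

The common set with label 1 determines the case, and hence all outside labels. The five elements of $P\cup Q$ have label 2, and exactly two further outside elements have label 2.

*Step 2: labels given by $P$.* Both elements of $Q$ have label 3. Label 3 on $t_3$ would bring three more members of $T$, making six elements. Thus $t_3$ has label 1, and $L_1(T)\subseteq L_1(P)$.

The three elements with label 4 lie in $S\cup\{t_4,t_5,t_6\}$. At least one is in $T$, so $L_4(T)\subseteq L_4(P)$. The elements of $S$ have label 1 or 4, while $t_4,t_5,t_6$ have label 3 or 4. Consequently:

in case I, $s_1,t_3\in L_1(P)$ and $L_4(P)=\{s_2,t_4,t_5\}$;

in case II, $L_4(P)=\{s_1,s_2,t_4\}$.

*Step 3: labels given by $Q$.* The two elements with label 2 lie in $P\cup\{*\}$. Column $t_6$ has label 4, and $p_3$ has label 2 or 4.

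Label 4 on $p_2$ would bring $p_3$ and $L_4(P)$, making six elements with $t_6$. Hence $p_1,p_2$ have label 1 or 2. Some member of $P$ has label 2, and if $p_1$ does then so does $p_2$. Therefore

$$L_2(Q)\text{ contains }p_2\text{ or }p_3.\tag{6}$$

In case I, suppose $p_3$ has label 2. Then $p_1$ or $p_2$ has label 1, which brings $s_1$ and $t_3$. Only $s_2,t_4,t_5,t_6$ remain available for the five labels 4. So in case I, $p_3\in L_4(Q)$.

In case II, suppose $p_3$ has label 4. This brings $s_1,s_2,t_4$. Then $t_5$ cannot have label 1, so $t_5$ and $t_6$ also have label 4, making six. So in case II, $p_3\in L_2(Q)$.

*Step 4: labels given by $R$.* The seven elements $s_1,s_2,t_1,\dots,t_5$ have label 4, and so do exactly two others.

Suppose $t_6$ has the single label 3. Since $t_6\in L_4(Q)$, both members of $Q$ then have label 2. The two remaining labels 4 must fall on $p_2,p_3$, contrary to (6). Thus $t_6$ has label 4, and one further label 4 remains.

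If $*$ has label 3, then some $q\in Q$ has label 2. Hence $*\notin L_2(Q)$, and so $\mu(q)=1$. Take any $r\in R$. In the original labelling $L_2(q)\cap K\subseteq L_2(r)\cap K$, and both sets have $\beta(2)$ elements. This is b).

Assume from now on that $*$ has label 2. We derive a contradiction. The label 3 falls on $q_1$ or $q_2$.

If it falls on $q_1$, then $q_2$ has label 2 and the remaining label 4 falls on $p_3$. Thus $p_3\notin L_2(Q)$, which means case I.

If it falls on $q_2$, then $q_1$ takes the remaining label 4. Thus $p_3\notin L_4(Q)$, which means case II. We have shown:

in case I, $L_3(R)=\{q_1\}$ and $q_2,*\in L_2(R)$;

in case II, $L_3(R)=\{q_2\}$ and $*\in L_2(R)$.

*Step 5: labels given by $S$.* All of $T$ has label 3, as do exactly two further elements. Label 3 on a member of $P$ would bring both members of $Q$. S all of $P$ has label 2, as do exactly two further elements.

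Column $r_1$ has label 1 or 3. Label 3 on $r_2$ would bring $r_1$ and a member of $Q$, so $r_2$ has label 1 or 2.

In case I, label 2 on $r_2$ would bring $q_2$ and $*$, which is too many. Hence $L_1(S)=\{r_2\}$, and so $L_1(T)=\{s_1,r_2\}$. Then $r_1\in L_2(T)$, which contradicts $r_2<_2r_1$.

In case II, label 3 on $r_1$ would bring $q_2$ and leave $q_1$ with label 2, which contradicts $q_2<_2q_1$. So $r_1$ has label 1 and $r_2$ has label 2, bringing $*$. Then $s_2,r_2,*\in L_2(T)$, which contradicts step 1. ∎

THEOREM 4. *Let $C$ be a strict matrix with signatures $V$, let $w$ be one of its columns, and let $u\in\mathbb R^3$. Suppose that the maximum of $u(i)-c_{ik}$ over $i=1,2,3$ is attained*

*a) exactly at $i=1$ and $i=3$ when $k=w$;*

*b) only once when $k\ne w$, and at $i$ for exactly $\beta(i)$ such columns.*

*Append the columns $(u,-M)+\varepsilon h_j$, $j\in G$. For all sufficiently small $\varepsilon>0$ and sufficiently large $M$, the new matrix is strict and has the signatures given by procedure 2.*

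Proof. For large $M$, old columns give label 4 to all new ones, and new columns never give label 4 to old ones. For small $\varepsilon$, each new column gives label $i$ to exactly $\beta(i)$ old columns other than $w$. Its labels on $G$ and on $w$ are those of the table, with $w$ in place of $*$. ∎

THEOREM 5. *Procedures 1 and 2 take spread-out systems to spread-out systems.*

Proof. Let $X$ be a nonempty set of old columns, with corner $\kappa$ in $V$. Both procedures clearly preserve (2) for $X$. If the probe is added to $X$, the new corner has sum at most $|\kappa|\le N-|X|$, as required.

For procedure 2, first apply theorem 4 to a single zero column with $u=0$. It shows that $15e_4$ and the vectors $g_j$ form a spread-out system of size 16. So for nonempty $Y\subseteq G$, the minimum $\gamma$ of the $g_j$, $j\in Y$, satisfies

$$|\gamma|\le16-|Y|,\qquad\gamma(4)\le15-|Y|.$$

In the enlarged system, the corner of $Y$ has sum $N-1+|\gamma|$. The corner of $X\cup Y$ has sum at most $|\kappa|+\gamma(4)$. Both satisfy (2). ∎

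COROLLARY 1. *Let $w$ be the only column of $V$ with third coordinate 0, and let $\beta=(k,N-1-k,0,0)$. Apply procedure 2, mirrored or not, and take any labelling.*

*a) In the order $\prec$, each new column has at least $k$ old columns before it and at least $N-1-k$ after it.*

*b) The number of old columns before $w$ is at most $k$ for procedure 2, and at least $k$ for the mirrored procedure.*

Proof. Part a) follows from theorem 3 a).

Take $q,r$ from theorem 3 b). Column $q$ gives only labels 1 and 2 to $K$, so $L_2(q)\cap K$ consists of the last $N-1-k$ old columns. Column $r$ gives label 2 to the same set. It gives label 3 to just one old column, which by (3) is $w$. Hence $w$ is not among the last $N-1-k$ old columns.

In the mirrored case, the same argument shows that $w$ is not among the first $k$. ∎

**5. An example.** Take two columns $x,w$ with signatures $(0,0,1,0)$ and $(0,0,0,1)$. The cost columns

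$$(\theta,0,1,-1),\qquad(0,0,0,0)$$

realize these for every $|\theta|<1$. Both $x\prec w$ and $w\prec x$ are possible, according to the sign of $\theta$.

Apply procedure 2 with $\beta=(0,1,0,0)$. By corollary 1, every triangulation with the resulting 17 signatures has $w\prec x$. Theorem 4, with $\theta=\frac12$ and $u=(\frac14,0,\frac14)$, gives a $4\times17$ matrix with these signatures.

So appending the block has excluded one of the two orders, although both old columns give the same label to the entire block.

**6. Orders with prescribed counts.** An instance of the *order problem* consists of an integer $\nu$, written in unary, and integer triples $(\tau,\rho,\alpha)$ with

$$1\le\tau\le\nu,\qquad1\le\rho<\nu,\qquad0\le\alpha\le\nu-\tau.$$

We seek a linear order of $x_1,\dots,x_\nu$ such that, for every triple,

$$\text{exactly }\alpha\text{ of the first }\rho\text{ elements have index greater than }\tau.\tag{7}$$

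THEOREM 6. *The order problem is NP-hard.*

Proof. We reduce from 3-satisfiability [5]. A formula can be written as a list of inequalities

$$z_a+z_b\le z_c+z_d\tag{8}$$

in unknowns $z_1,\dots,z_h\in\{0,1\}$, where $z_1=0$ and $z_2=1$. Two such inequalities express $z+\bar z=1$. A clause with literals $y_1,y_2,y_3$ becomes $\bar y_1+z_1\le y_2+y_3$. Let there be $g\ge1$ inequalities, and put $k=h+2g$.

We first encode them by a nonnegative integer matrix $Y$ with rows and columns $0,\dots,2k$. Define

$$F(i,j)=\sum_{0\le i'\le i}\ \sum_{0\le j'\le j}Y_{i'j'}.$$

Let $H(i,j)$ be the same sum without row 0 and column 0. Every condition below prescribes one value of $F$.

Prescribe $F(0,2j)=F(2j,0)=j$ for $0\le j\le k$. Then $\xi_j=Y_{0,2j-1}$ and $\eta_i=Y_{2i-1,0}$ lie in $\{0,1\}$, and

$$F(2i-1,2j-1)=i+j-2+\Phi(i,j),\qquad\Phi(i,j)=\eta_i+\xi_j+H(2i-1,2j-1).$$

Prescribe also $\xi_1=0$, $\xi_2=1$ and $H(2h,2k)=H(2k,2h)=0$.

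When $\min(i,j)\le h$, the condition $\Phi(i,j)=1$ now says that $\eta_i=1-\xi_j$. Impose it for $i=j\le h$, and put $z_j=\xi_j$ for $j\le h$.

For the $l$-th inequality (8), let $i=h+2l-1$ and $j=k-2l+1$. Four more conditions of the same kind give

$$\xi_j=z_c,\qquad\xi_{j+1}=z_a,\qquad\eta_i=1-z_b,\qquad\eta_{i+1}=1-z_d.$$

Finally prescribe $\Phi(i,j)=\Phi(i+1,j+1)=2$. Since $H$ is nondecreasing, this implies $\eta_{i+1}+\xi_{j+1}\le\eta_i+\xi_j$, which is (8).

Conversely, a solution of (8) determines row 0 and column 0. For each $l$ put

$$Y_{2i-1,2j-1}=2-\eta_i-\xi_j,\qquad Y_{2i+1,2j+1}=\eta_i+\xi_j-\eta_{i+1}-\xi_{j+1},$$

and set all remaining entries to zero. As $l$ grows, $i$ increases and $j$ decreases, so different inequalities do not affect each other's sums. All conditions hold, and every row and column sum of $Y$ is at most $k$.

Now take $\nu=2k(2k+1)$. Replace each condition $F(i,j)=f$ by the triple

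$$\tau=(i+1)k,\qquad\rho=(j+1)k,\qquad\alpha=\rho-f.$$

These lie in the required ranges, since $0\le f\le\rho$ and $\tau,\rho\le\nu/2$.

Given an order satisfying (7), let $Y_{ij}$ count the elements with index in $(ik,(i+1)k]$ and position in $(jk,(j+1)k]$. This matrix has the prescribed sums.

Conversely, any $Y$ with row and column sums at most $k$ comes from an order in this way. First match indices to positions as $Y$ demands. Send unused indices from the first half to positions in the second half, and fill the remaining positions with indices from the second half. ∎

**7. A method of prescribing counts by signatures.** Take an instance of the order problem, with its triples numbered so that $\tau_1\ge\tau_2\ge\cdots$.

PROCEDURE 3. Start with columns $x_1,\dots,x_\nu$ and signatures

$$v_{x_s}=(0,0,\nu-s,s-1).$$

Perform one round for each triple. Each round adds 32 columns. In round $l$, write $(\tau,\rho,\alpha)$ for the $l$-th triple, let $\sigma$ be the number of $l'<l$ with $\rho_{l'}\le\rho$, and put

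$$N=\nu+32(l-1),\qquad k=\rho+32\sigma,$$

$$y=\bigl(\alpha+2\sigma,\ \ \nu-\tau-\alpha+2(l-1-\sigma),\ \ 0,\ \ \tau+30(l-1)\bigr).$$

Step 1. Append a probe $w$ with vector $y$.

Step 2. Append a block $G'$ by the mirrored procedure 2, with $\beta=(k,N-k,0,0)$.

Step 3. Append a probe $w'$ with vector $y+(1,0,0,15)$.

Step 4. Append a block $G''$ by procedure 2, with $\beta=(k+16,N-k,0,0)$.

The procedure takes polynomial time. The starting system is spread out, so by theorem 5 the final system is spread out too.

THEOREM 7. *If the final system has a labelling, then the order $\prec$ on $x_1,\dots,x_\nu$ satisfies (7).*

Proof. The labelling restricts to each intermediate system. We prove by induction that (7) holds for the $l$-th triple, and that all columns of round $l$ lie between the $\rho$-th and the $(\rho+1)$-st of the $x_s$ in the order $\prec$.

Let $K$ be the set of $N$ columns present before the round. Let $K^-$ consist of its first $k$ columns and $K^+$ of the rest. By induction, $K^-$ consists of the first $\rho$ of the $x_s$ together with the columns of $\sigma$ earlier rounds.

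Let $U$ consist of $x_{\tau+1},\dots,x_\nu$ and all earlier probes. Since the $\tau_l$ do not increase, every member of $U$ has fourth coordinate at least $y(4)$ at this stage. None can receive label 4 from $w$. As $|K\setminus U|=y(4)$, it follows that

$$(L_1(w)\cup L_2(w))\cap K=U.$$

Thus exactly $\alpha+2\sigma$ members of $U$ precede $w$.

The same argument at step 3 shows that exactly $\alpha+2\sigma+1$ members of $U\cup\{w\}$ precede $w'$. Hence $w\prec w'$.

By corollary 1 applied to step 2, $w$ follows $K^-$. Also, each member of $G'$ has either $k$ or $k+1$ predecessors in $K\cup\{w\}$.

Suppose some member of $K^+$ preceded $w'$. Then $w'$ would have at least $k+2$ predecessors in $K\cup\{w\}$, and would therefore follow all of $G'$. This gives it at least $k+17$ predecessors before step 4, whereas corollary 1 allows only $k+16$. Therefore

$$K^-\prec w\prec w'\prec K^+.$$

Corollary 1 a) now places $G'$, and then $G''$, between $K^-$ and $K^+$ as well.

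Finally, $|U\cap K^-|=\alpha+2\sigma$, and exactly $2\sigma$ members of this set are probes. The other $\alpha$ are the elements counted in (7). ∎

THEOREM 8. *If an order satisfying (7) exists, then the final system is the system of signatures of a strict matrix.*

Proof. Give $x_s$ the cost column $(\theta_s,0,-s,s)$, where the numbers $\theta_s\in(0,\frac12)$ increase along the given order. These columns have the starting signatures.

Call $c_{1j}-c_{2j}$ the *abscissa* of column $j$. We keep the abscissae of each round between those of the $\rho$-th and the $(\rho+1)$-st of the $x_s$. In round $l$, choose numbers $\lambda_1<\lambda_2<\lambda_3<\lambda_4$ in that interval, to the right of all abscissae already in it. Exactly $k$ old abscissae are smaller than $\lambda_1$, and the other $N-k$ exceed $\lambda_4$.

For step 1, take the column $(\lambda_2,0,-M_1,\zeta)$ with $M_1$ large. Here $\zeta\in(\tau+\frac12,\tau+1)$ is chosen smaller than the fourth entries of all earlier probes. This is possible because the $\tau_l$ do not increase.

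All old columns give $w$ label 3. Column $w$ gives label 4 to $x_1,\dots,x_\tau$. It also gives label 4 to every column of an earlier block, since $x_1$ does so and strict maxima in the same coordinate are preserved under addition. To each member of $U$ it gives label 1 or 2, according as that member's abscissa is smaller or greater than $\lambda_2$. By (7), its signature is $y$.

For step 2, apply the mirrored theorem 4 with

$$u=(\lambda_1,0,-M_1).$$

For $w$ the maximum is attained exactly in rows 2 and 3. Any other column $j$ gives $w$ label 3, so $u(3)-c_{3j}<u(2)-c_{2j}$. Its maximum is therefore attained in row 1 or 2 according to its abscissa. This gives the required $\beta$.

For step 3, take $(\lambda_3,0,-M_2,\zeta')$ with $M_2$ large and $\tau+\frac12<\zeta'<\zeta$. On $K$ this column gives the same labels as $w$. It gives label 1 to $w$ and label 4 to $G'$, as required.

For step 4, apply theorem 4 with

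$$u=(\lambda_4,\,0,\,-M_2+\lambda_4-\lambda_3).$$

For $w'$ the maximum is attained exactly in rows 1 and 3. Any other column $j$ gives $w'$ label 3, so $u(3)-c_{3j}<u(1)-c_{1j}$. Exactly $k+16$ of these columns have abscissa below $\lambda_4$, which gives the required $\beta$.

In steps 2 and 4 we take $\varepsilon$ small enough that the new abscissae stay close to $\lambda_1$ and $\lambda_4$, respectively. The construction can then continue with the next round. ∎

**8. The matrix problem and the triangulation problem.**

THEOREM 9. *Fix $m\ge4$. From a 3-CNF formula one can construct in polynomial time a spread-out system in $\mathbb Z^m$ with the following properties.*

*a) If the formula is satisfiable, the system consists of the signatures of a matrix with property A.*

*b) If the formula is unsatisfiable, no triangulation has these signatures.*

*The matrix problem and the triangulation problem are both NP-complete, even when restricted to spread-out systems.*

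Proof. For $m=4$, combine theorem 6 with procedure 3. Theorem 8 and a generic perturbation give a). Theorems 1 and 7 give b).

For $m>4$, append zero coordinates to all signatures. The system remains spread out. A labelling can use only the first four labels, so b) remains true. For a), append rows equal to the average of the first four rows of the strict matrix. In (1), this average lies strictly below the unique maximum, so strictness and all labels are preserved. Then perturb.

By (F1), statements a) and b) make both problems NP-hard.

For fixed $m$, a triangulation has polynomially many bases. A proposed list is verified by counting its members and checking, by linear programming, that any two of the simplices meet in a common face. For the matrix problem, one also checks that some $C$ gives every listed basis reduced costs at least 1 outside that basis. This is a linear feasibility problem of polynomial size. Thus both problems belong to NP. ∎

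COROLLARY 2. *For fixed $m$, deciding whether $n$ given unit simplices in $n\Delta_{m-1}$ extend to a fine mixed subdivision takes polynomial time if $m\le3$, and is NP-complete if $m\ge4$.*

Proof. For $m\le3$ the answer is positive exactly when (2) holds. This is immediate for $m\le2$ and is [1, Theorem 6.2] for $m=3$. To test (2), count the vectors $v_j\ge\kappa$ for each of the at most $n^m$ possible corners $\kappa$. For $m\ge4$ apply theorem 9. ∎

REMARK. The same instances serve for both problems. Hence recognizing signatures is NP-hard, for fixed $m\ge4$, for every class of triangulations that contains those coming from matrices. For $m=3$ the two problems have different positive instances [2], and our method does not determine the complexity of the matrix problem.

**References**

[1] F. Ardila and S. Billey, *Flag arrangements and triangulations of products of simplices*, Adv. Math. 214 (2007), pp. 495–524.

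[2] F. Ardila and C. Ceballos, *Acyclic systems of permutations and fine mixed subdivisions of simplices*, Discrete Comput. Geom. 49 (2013), pp. 485–510.

[3] M. L. Balinski and A. Russakoff, *Faces of dual transportation polyhedra*, Math. Programming Study 22 (1984), pp. 1–8.

[4] J. A. De Loera, J. Rambau and F. Santos, *Triangulations: Structures for Algorithms and Applications*, Springer, 2010.

[5] M. R. Garey and D. S. Johnson, *Computers and Intractability*, Freeman, 1979.

[6] W. Grabowski and W. Szwarc, *Optimum transportation bases*, Zastosow. Matem. 9, no. 4 (1968).

[7] A. Huck, *Disproof of a conjecture about independent branchings in k-connected directed graphs*, J. Graph Theory 20 (1995), pp. 235–239.

[8] F. Santos, *The Cayley trick and triangulations of products of simplices*, Contemp. Math. 374 (2005), pp. 151–177.

[9] F. Santos, *Some acyclic systems of permutations are not realizable by triangulations of a product of simplices*, arXiv:1201.0529.
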